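# Lower Bounds for Graph Cuts via Weighted Kernel K-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized cut is an instance of weighted kernel k-means. Sra, Jegelka and Banerjee [15] left open whether their $O(\log K)$ approximation WKKM++ for the latter problem yields good cuts. We determine what *any* approximation guarantee can yield when the kernel is spectral, that is, built from Laplacian eigenvectors with non-increasing weights. Consider graphs whose $K$th eigenvalue is at most $\lambda$ and whose total degree is at most $e^H$ times the smallest degree, where $H\ge C_K\log\frac1{\lambda\epsilon}$. For fixed $K\ge3$, the best possible bound on the normalized cut of a $(1+\epsilon)$-approximate clustering is $\Theta(\min\{1,\sqrt{(\lambda+\epsilon)H}\})$, even if the kernel is tuned to the graph. For $K=2$ it is $\Theta(\min\{1,\sqrt{\lambda+\epsilon H}\})$. The lower bounds use weighted graphs with loops. We also show that (i) for $K=2$, WKKM++ itself has unbounded approximation ratio for every spectral kernel with non-constant weights, and (ii) spectral clustering with exact weighted k-means rounding obeys Cheeger's inequality for $K=2$, but admits no such inequality for any $K\ge3$.

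---

## 1 Introduction

The normalized cut problem asks for a partition of a graph into $K$ parts whose conductances have the smallest sum. Dhillon et al. [5] showed that, for a suitable kernel, this sum equals the weighted kernel k-means (WKKM) objective up to an additive constant. Sra et al. [15, Theorem 4.4] extended the seeding of Arthur and Vassilvitskii [2] to an $O(\log K)$ approximation for WKKM, called WKKM++. In their Remark 4.1 they suggest that it should give better graph cuts, and pose a proof as an open problem.

The additive constant is an immediate obstacle, because it grows with the number of vertices and can swamp the cut. There are two natural repairs. One can choose another kernel, such as a heat kernel or the projection onto a few eigenvectors. One can also improve the factor $O(\log K)$, which for fixed $K$ can be brought down to $1+\epsilon$ [9]. In this paper we find out how far the two repairs can go together.

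### 1.1 Results.

Let $\lambda_K$ be the $K$th smallest eigenvalue of the normalized Laplacian. Let $H$ bound the logarithm of the ratio of the total degree to the smallest degree; for unweighted graphs one can take $H=2\log n$. We prove the following.

1. **Lower bound for all spectral kernels (§4.2).** Fix $K\ge3$, and let $\lambda,\epsilon\in(0,\frac12]$ and $H\ge C_K\log\frac1{\lambda\epsilon}$. Some weighted graph has $\lambda_K\le\lambda$ and optimal cut at most $K\lambda$, yet *every* spectral kernel admits a $(1+\epsilon)$-approximate clustering with cut $\Omega_K(\min\{1,\sqrt{(\lambda+\epsilon)H}\})$. For $K=2$ the same holds with $\lambda+\epsilon H$ under the root.
2. **Matching upper bound (§2).** The kernel of the first $K$ eigenvectors attains these bounds on every graph, with no eigengap assumption. Its cut is $O\big(K^{3/2}\sqrt{(\lambda_K+\epsilon)(H+K\log K)}\big)$.
3. **Dependence on $K$ (§4.3).** For that kernel the last bound is sharp up to an absolute constant, provided that $K\ge6$ is even, $H\ge K\log K+C\log\frac K{\lambda_K+\epsilon}$, and the bound is at most 1.
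4. **WKKM++ itself (§3).** For $K=2$, it has unbounded expected approximation ratio on four-vertex graphs, for every spectral kernel with non-constant weights.

**Implications.** The open problem of [15] has a negative answer for spectral kernels, and replacing $O(\log K)$ by any fixed factor above 1 would not change this. For fixed $K$, no choice of spectral weights improves on ordinary spectral clustering by more than a constant in the worst case. Finally, even exact k-means rounding can return a three-way cut of value $\Omega(1)$ while $\lambda_3$ and the optimal cut tend to zero. With two clusters this cannot happen.

### 1.2 Related work

#### 1.2.1 Kernels and graph cuts

Dhillon et al. [5] already observed that the diagonal shift in their kernel can trap the k-means iteration. Jourdan et al. [8] recently used the equivalence to build coresets for spectral clustering. Spectral kernels were systematized by Smola and Kondor [14], and Zhu et al. [17] learn such kernels under the same monotonicity constraint that we impose. Rounding eigenvectors by degree-weighted k-means is due to Bach and Jordan [3].

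#### 1.2.2 Spectral clustering

Lee et al. [11] round $K$ eigenvectors to a partition with conductances $O(K^3\sqrt{\lambda_K})$ using random geometric partitions, and ask whether k-means can be analyzed in the same setting. The analyses of k-means rounding that we know of assume that $\lambda_{K+1}$ is large compared with the optimal conductance; see [13] and the sharper [12]. We settle the question for degree-weighted k-means without row normalization. Kernels with normalized rows are outside our scope. Guattery and Miller [7] gave the classical bad examples for spectral bisection, which concern the Fiedler vector and other fixed sets of eigenvectors.

Three ingredients of our proofs have precedents. Telgarsky and Vattani [16] showed that optimality under single-point moves keeps points away from cluster boundaries. Bounding cuts by the drop of a nearly harmonic function across them appears in [1, 10]. A logarithmic loss between general vectors and indicator vectors is familiar from Bilu and Linial [4].

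## 2 Graph Cuts from Weighted Kernel K-means

### 2.1 Setup and Algorithm.

A graph $G$ is connected, has $n\ge K$ vertices, and has symmetric weights $Q(u,v)\ge0$, with loops allowed. The degree of $u$ is $w(u)=\sum_vQ(u,v)$. We extend $Q$ and $w$ to sets by summation. For a partition $\mathcal C$ of the vertex set $V$ into $K$ nonempty parts,
$$\operatorname{Ncut}(\mathcal C)=\sum_{i=1}^K\frac{Q(C_i,V\setminus C_i)}{w(C_i)},\qquad\text{and we put}\qquad H(G)=\log\frac{w(V)}{\min_uw(u)}.$$
Logarithms are natural. The Laplacian $(Lf)(u)=\sum_vQ(u,v)(f(u)-f(v))/w(u)$ is self-adjoint for $\langle f,f'\rangle=\sum_uw(u)f(u)f'(u)$. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$.

A **spectral kernel** consists of an orthonormal eigenbasis $f_1,\dots,f_n$ in this order, and weights $g_2\ge\dots\ge g_n\ge0$. Both may depend arbitrarily on $G$. The feature map is $\phi(u)=(\sqrt{g_l}f_l(u))_{l\ge2}$; the constant $f_1$ does not affect distances. Examples are the kernel of [5] ($g_l=\text{const}-\lambda_l$), heat kernels ($g_l=e^{-t\lambda_l}$), and the commute-time kernel ($g_l=1/\lambda_l$). The **rank-$K$ kernel** has $g_l=1$ for $l\le K$ and $g_l=0$ otherwise.

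Let $p_i=w(C_i)$, and let $c_i$ be the weighted mean of $\phi$ on $C_i$. Let $P$ be the orthogonal projection onto functions constant on each part. The WKKM objective is
$$J(\mathcal C)=\sum_i\sum_{u\in C_i}w(u)\|\phi(u)-c_i\|^2=\sum_{l\ge2}g_l-\sum_{l\ge2}g_l\|Pf_l\|^2.\tag{2.1}$$
We call the last sum the *gain* of $\mathcal C$. Note that
$$\|Pf\|^2=\sum_i\frac{\langle\mathbf 1_{C_i},f\rangle^2}{p_i},\qquad\sum_{l\ge2}\|Pf_l\|^2=K-1.\tag{2.2}$$
A partition is *$(1+\epsilon)$-approximate* if $J(\mathcal C)\le(1+\epsilon)J_{\rm OPT}$. Any assignment of the vertices to any $K$ centers, even a fractional one, costs at least $J_{\rm OPT}$.

**Algorithm.** WKKM++ draws its first center with probability proportional to $w$. It draws each further center with probability proportional to $w$ times the squared distance to the nearest earlier center. It then alternates assignments to nearest centers with updates of the means.

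### 2.2 Analysis.

The upper bound takes three steps. First we show that a nearly optimal clustering cuts few edges unless two of its clusters are cheap to merge. Merging $C_i$ and $C_j$ increases $J$ by
$$\gamma_{ij}=\frac{p_ip_j}{p_i+p_j}\|c_i-c_j\|^2.$$

**Lemma 2.1** (Boundaries)**.** *For any spectral kernel and any $K$-partition with all $\gamma_{ij}>0$, let $\Delta=J(\mathcal C)-J_{\rm OPT}$ and $M=2\sum_lg_l\lambda_l\|Pf_l\|^2$. Then*
$$\operatorname{Ncut}(\mathcal C)^2\le(16M+34\Delta)\sum_{i<j}\gamma_{ij}^{-1}.$$

*Proof.* For $i\ne j$ put $Q_{ij}=Q(C_i,C_j)$ and
$$m_{ij}=\sum_{u\in C_i}Q(u,C_j)\big(\|\phi(u)-c_j\|^2-\|\phi(u)-c_i\|^2\big),\qquad v_{ij}=\sum_{u\in C_i}Q(u,C_j)(\phi(u)-c_j).$$
Write $c(u)$ for the mean of the cluster of $u$. Pairing $m_{ij}$ with $m_{ji}$ gives
$$\sum_{i\ne j}m_{ij}=\sum_{u,v}Q(u,v)\,(\phi(u)-\phi(v))^T(c(u)-c(v))=2\sum_lg_l\langle Lf_l,Pf_l\rangle=M.$$

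Let $Z$ be a set of ordered pairs of distinct indices. For each $(i,j)\in Z$, let every $u\in C_i$ hand the weight $Q(u,C_j)$ to cluster $j$. This is a valid fractional assignment, and cluster $j$ ends with weight at most $2p_j$. With the old centers it costs $J(\mathcal C)+\sum_Zm_{ij}$. Let $s_j$ be the weighted sum of $\phi-c_j$ over the new cluster $j$. Recomputing its mean saves at least $\|s_j\|^2/(2p_j)$, so
$$\sum_j\frac{\|s_j\|^2}{2p_j}\le\Delta+\sum_{(i,j)\in Z}m_{ij}.$$

Taking $Z=\{(i,j):m_{ij}<0\}$ gives $\sum m_{ij}^-\le\Delta$, where $m^-=\max\{0,-m\}$. Next take $Z$ uniformly at random. Then $s_j$ is a sum of fixed vectors, including the $v_{ij}$, multiplied by independent fair bits. Hence $E\|s_j\|^2\ge\frac14\sum_i\|v_{ij}\|^2$, and
$$\sum_{i\ne j}\|v_{ij}\|^2/p_j\le8\Delta+4M.$$

By definition, $2v_{ij}^T(c_i-c_j)=Q_{ij}\|c_i-c_j\|^2+m_{ij}$. Expanding $\|2v_{ij}-Q_{ij}(c_i-c_j)\|^2\ge0$ therefore gives $Q_{ij}^2\|c_i-c_j\|^2\le4\|v_{ij}\|^2+2Q_{ij}m_{ij}^-$. Put $x_{ij}=Q_{ij}(1/p_i+1/p_j)$. Since $Q_{ij}\le p_j$,
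$$\sum_{i<j}\gamma_{ij}x_{ij}^2=\sum_{i\ne j}\frac{Q_{ij}^2\|c_i-c_j\|^2}{p_j}\le16M+34\Delta.$$
As $\operatorname{Ncut}(\mathcal C)=\sum_{i<j}x_{ij}$, Cauchy–Schwarz finishes the proof. □

The second step shows that merging is never very cheap for the rank-$K$ kernel. Set
$$B=16H(G)+8K\log3K.$$

**Lemma 2.2** (The last center)**.** *For the rank-$K$ kernel, every partition $\mathcal D$ into $K-1$ parts has $J(\mathcal D)-J_{\rm OPT}\ge1/B$.*

*Proof.* Scale so that $w(V)=1$, and write $\Gamma=J(\mathcal D)-J_{\rm OPT}$. Let $p_i,c_i$ be the weights and means of the parts $D_i$. By Bessel's inequality, $\|c_i\|\le a_i:=p_i^{-1/2}$.

By dimension counting, the span of $f_1,\dots,f_K$ contains a unit function $f$ orthogonal to every $\mathbf 1_{D_i}$. Thus $f=z^T\phi$ for a unit vector $z$ orthogonal to all $c_i$.

Giving a set $T\subseteq D_i$ its own center cannot save more than $\Gamma$, so
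$$\Big\|\sum_{u\in T}w(u)(\phi(u)-c_i)\Big\|^2\le\Gamma w(T).\tag{2.3}$$
Projecting onto $\pm z$ gives, for all $t>0$,
$$w\{u\in D_i:|f(u)|\ge t\}\le2\Gamma/t^2.\tag{2.4}$$

Call $D_i$ *heavy at $t$* if $2\sqrt K a_i\le t$. Let $T$ be the set of vertices in heavy parts with $f\ge t$, and put $x=t\sqrt{w(T)}$. Assigning $T$ to the new center $tz$ saves
$$\sum_{u\in T}w(u)\Big(2tf(u)-t^2-\|c(u)\|^2-2(\phi(u)-c(u))^Tc(u)\Big)\ge\tfrac34x^2-\sqrt\Gamma\,x.$$
Here we used $\|c(u)\|\le t/(2\sqrt K)$, then (2.3) in each part, then Cauchy–Schwarz. The saving is at most $\Gamma$, so $x^2\le4\Gamma$. The same holds for $-f$. Hence the vertices of heavy parts with $|f|\ge t$ have total weight at most $8\Gamma/t^2$.

Now split $1=\int_0^\infty2t\,w\{|f|\ge t\}\,dt$ into three ranges for each part.

- The range $t\le a_i/\sqrt{2K}$ contributes at most $1/(2K)$ per part.
- The range from there to $2\sqrt Ka_i$ contributes at most $4\Gamma\log3K$ per part, by (2.4).
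- In the remaining range the part is heavy, and only $1\le t\le e^{H(G)/2}$ matters. All parts together contribute at most $8\Gamma H(G)$.

Thus $1\le\frac12+\frac12\Gamma B$. □

The third step combines the two lemmas.

**Theorem 2.3** (Upper bound)**.** *Let $\epsilon\ge0$. For the rank-$K$ kernel, every $(1+\epsilon)$-approximate partition satisfies*
$$\operatorname{Ncut}(\mathcal C)\le6K^{3/2}\sqrt{B(\lambda_K+\epsilon)}.$$
*If $K=2$, it also satisfies $\operatorname{Ncut}(\mathcal C)\le\sqrt{32\lambda_2+68B\epsilon}$.*

*Proof.* We have $\Delta\le\epsilon(K-1)$. If $\Delta>1/(2B)$, both claims follow from $\operatorname{Ncut}\le K$. Otherwise Lemma 2.2, applied after merging $C_i$ and $C_j$, gives $\gamma_{ij}\ge1/B-\Delta\ge1/(2B)$.

Since $M\le2\lambda_K(K-1)$, Lemma 2.1 yields $\operatorname{Ncut}^2\le34K^3B(\lambda_K+\epsilon)$. For $K=2$ the gain equals $\gamma_{12}$. So $M=2\lambda_2\gamma_{12}$, and $\operatorname{Ncut}^2\le32\lambda_2+34\Delta/\gamma_{12}\le32\lambda_2+68B\epsilon$. □

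**Remark 2.4** (Cheeger's inequality)**.** Exact weighted 2-means on the Fiedler vector always gives $\operatorname{Ncut}\le\sqrt{32\lambda_2}$.

## 3 An Example for WKKM++

Theorem 2.3 is informative only for small $\epsilon$. One might still hope that WKKM++ cuts graphs better than its guarantee suggests. Four vertices rule this out.

For $0<t\le\frac14$, let $G_t$ be the path $a,a',b',b$ with edge weights $t,1-t,t$, and with loops of weight $1-t$ at $a$ and $b$. All degrees equal 1. Cutting off $a$ gives a normalized cut of $4t/3$.

**Theorem 3.1.** *Let $K=2$, and take any spectral kernel on $G_t$ whose weights are not all equal. With probability at least $1/10$, WKKM++ returns a partition with $\operatorname{Ncut}=1-t$.*

*Proof.* On functions that are even under the reflection of the path, $L$ has eigenvalues $0$ and $2t$. On odd functions it acts by $\left(\begin{smallmatrix}t&-t\\-t&2-t\end{smallmatrix}\right)$, with one eigenvalue in $(0,t)$ and one above $2-t$. So, up to signs,
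$$f_2=(\alpha,\alpha',-\alpha',-\alpha),\qquad f_4=(\alpha',-\alpha,\alpha,-\alpha'),$$
where $\alpha>\alpha'>0$ and $\alpha^2+\alpha'^2=\frac12$.

All squared distances are at most $2g_2$, while $\|\phi(a)-\phi(b)\|^2\ge4g_2\alpha^2\ge g_2$. The seeds are therefore $\{a,b\}$ with probability at least $\frac12\cdot\frac15$.

Let $\phi_o$ consist of the two odd coordinates of $\phi$. Then $\phi_o(a)^T\phi_o(a')=(g_2-g_4)\alpha\alpha'>0$. If the two centers are a point $c$ and its mirror image, then $u$ is strictly closer to $c$ exactly when $\phi_o(u)^Tc_o>0$. So the seeds produce $\{a,a'\},\{b',b\}$, and the means of these parts reproduce the same partition. □

**Remark 3.2** (Variants)**.** Equal weights give a kernel that does not depend on the edges. As printed, equations (4.3)–(4.4) of [15] sample by fourth powers of distances, and the proof then gives probability $1/18$.

## 4 Lower Bounds for Spectral Kernels

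We now show that Theorem 2.3 cannot be improved by changing the spectral weights. We attach many long paths of geometrically decreasing weight, called arms, to a small graph, called the core. The arms supply many low eigenvectors, and no cluster correlates well with any of them. A kernel that puts much weight beyond these eigenvectors cannot tell partitions apart. Any other kernel sees an explicit point configuration that we control.

### 4.1 Background on Paths

We use three classical facts about symmetric tridiagonal matrices with negative off-diagonal entries [6]. Their eigenvalues are simple. The eigenvector of the $l$th smallest eigenvalue changes sign exactly $l-1$ times. Deleting the first row and column gives strictly interlacing eigenvalues.

**Cores and arms.** A *core* is a graph on a set $V_0$ with $w(V_0)\ge1$ and $Q(u,u)\ge w(u)/2$ for all $u$. Choose
$$\delta\in(0,1],\qquad\text{integers }S\ge2/\delta\text{ and }R\ge K,\qquad0<b\le\frac\delta{2R},\qquad0<\mu\le\frac{\delta^2}{10}.$$
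Put $q=1+\delta$ and $h=\delta S$. An *arm* is a path on levels $k=1,\dots,S$ with degrees $w_k=bq^{-2k}$. Let $y_k=q^k-1$ for $k\ge0$. The edge between levels $k-1$ and $k$ has weight
$$e_k=\frac{\mu\sum_{j\ge k}w_jy_j}{y_k-y_{k-1}}\le\frac{\mu q^2w_k}{\delta^2}.\tag{4.1}$$
The two edges at level $k$ weigh at most $5\mu w_k/\delta^2\le w_k/2$ together, and a loop supplies the rest of the degree.

We attach $R$ arms, with the whole core as level 0. That is, level 1 of each arm is joined to each $u\in V_0$ with weight $e_1w(u)/w(V_0)$. The loop at $u$ is reduced by $tw(u)$, where $t=Re_1/w(V_0)\le\mu Rb/\delta^2$, so degrees in the core are unchanged. Let $\beta\le Rb/\delta$ be the total weight of the arms.

Let $U$ be the $(R-1)$-dimensional space of functions that vanish on the core and equal $\xi_ay_k$ at level $k$ of arm $a$, where $\sum_a\xi_a=0$. Let $\Pi$ be the projection onto $U$.

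**Lemma 4.1** (Arms)**.** *The resulting graph has the following properties.*

1. *Every eigenfunction of the core with eigenvalue $\lambda'>0$, extended by zero, has eigenvalue $\lambda'+t$. Functions in $U$ have eigenvalue $\mu$. Apart from $0$, all remaining eigenvalues exceed $\mu$.*
2. *We have $N:=\sum_kw_ky_k^2\ge bS/8$, and $\|\Pi\mathbf 1_T\|^2\le72\,w(T)/h$ for every set $T$.*
3. *We have $\lambda_K\le\mu$, and the optimal normalized cut is at most $4K\mu/\delta^2$.*

*Proof.* (1) The space of functions splits into three invariant subspaces.

- On functions supported on the core with mean zero, $L$ acts as the core's Laplacian plus $t$.
- On functions that vanish on the core and sum to zero over the arms at each level, $L$ acts as $R-1$ copies of the Laplacian of one arm with value $0$ at level 0. By (4.1), $y$ is an eigenfunction of this operator with eigenvalue $\mu$. It is positive, so $\mu$ is the smallest eigenvalue.
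- On functions that depend only on the level, $L$ is the Laplacian of a path on levels $0,\dots,S$. By strict interlacing, its nonzero eigenvalues exceed $\mu$.

(2) We have $w_ky_k^2=b(1-q^{-k})^2\ge b/4$ for $k\ge1/\delta$, which bounds $N$. Let $T'$ be the intersection of $T$ with one arm, and put $\theta=\sqrt{\delta w(T')}$. In $\sum_{k\in T'}\sqrt{w_k}$, the terms that are at least $\theta$ sum to at most $w(T')/\theta$. The others are bounded by a geometric series with sum at most $2\theta/\delta$. Hence
$$\frac1N\Big(\sum_{k\in T'}w_ky_k\Big)^2\le\frac bN\cdot\frac{9w(T')}\delta\le\frac{72\,w(T')}h.$$
Summing over the arms proves the claim.

(3) The first claim follows from (1). For the second, take $K-1$ whole arms as parts and use (4.1). □

### 4.2 Arbitrary spectral kernels

**Theorem 4.2** (Lower bound)**.** *For every $K\ge2$ there are $c,C>0$ such that the following holds for all $\lambda,\epsilon\in(0,\frac12]$. In each part there is a graph $G$ with $H(G)\le H$, $\lambda_K\le\lambda$ and optimal normalized cut at most $K\lambda$, on which every spectral kernel has a $(1+\epsilon)$-approximate partition $\mathcal C$ as stated.*

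*(a) If $H\ge C\log\frac1\epsilon$, then $\operatorname{Ncut}(\mathcal C)\ge c\min\{1,\sqrt{\epsilon H}\}$.*

*(b) If $H\ge C\log\frac1{\lambda\epsilon}$, then $\operatorname{Ncut}(\mathcal C)\ge c\min\{1,\sqrt{\lambda H}\}$ for $K\ge3$, and $\operatorname{Ncut}(\mathcal C)\ge c\sqrt\lambda$ for $K=2$.*

*In (b), for each spectral kernel, either all $K$-partitions are $(1+\epsilon)$-approximate or all exactly optimal partitions obey the lower bound. The rank-$K$ kernel satisfies the second alternative.*

Together with Theorem 2.3 this gives our main conclusion.

**Corollary 4.3** (The best spectral kernel)**.** *Fix $K$, and let $\lambda,\epsilon\in(0,\frac12]$ and $H\ge C\log\frac1{\lambda\epsilon}$. Then*
$$\sup_{\substack{G:\ \lambda_K\le\lambda\\H(G)\le H}}\ \inf_{\substack{\text{spectral}\\\text{kernels}}}\ \max_{J(\mathcal C)\le(1+\epsilon)J_{\rm OPT}}\operatorname{Ncut}(\mathcal C)=\begin{cases}\Theta\big(\min\{1,\sqrt{\lambda+\epsilon H}\}\big),&K=2,\\[2pt]\Theta_K\big(\min\{1,\sqrt{(\lambda+\epsilon)H}\}\big),&K\ge3.\end{cases}$$

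The condition $\epsilon>0$ is necessary, since the exact optimum for the kernel of [5] is an optimal cut.

#### 4.2.1 Analysis

If $g_2=0$, every partition is optimal. We therefore scale so that $g_2=1$. Kernels that decay slowly are handled by the next lemma.

**Lemma 4.4** (Flat kernels)**.** *If $g_{R+1}\ge\tau>0$ and $R\ge2K/(\epsilon\tau)$, then every $K$-partition is $(1+\epsilon)$-approximate.*

*Proof.* We have $\sum g_l\ge2K/\epsilon$, and by (2.2) all gains lie in $[0,K]$. So $J_{\rm OPT}\ge K/\epsilon$, and all costs are within $K$ of each other. □

*Proof of Theorem 4.2(a).* The core is a single vertex of degree 1, the *hub*. Take
$$\delta=\min\Big\{1,\frac{\sqrt{\epsilon H}}{36}\Big\},\quad S=\Big\lceil\frac H{8\delta}\Big\rceil,\quad\tau=\frac\epsilon{4K},\quad R=\Big\lceil\frac{2K}{\epsilon\tau}\Big\rceil,\quad b=\frac\delta{2R},\quad\mu=\frac{\lambda\delta^2}{10}.$$
Then $H/8\le h\le H/8+1$, and $h\ge144K$ if $C$ is large.

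Replace each vertex by two twins. For all $u,v$, including $u=v$, give the weight $Q(u,v)/4$ to each pair of a twin of $u$ and a twin of $v$. This keeps the old eigenfunctions and adds only the eigenvalue 1. The new graph has $H(G)\le2h+\log(8R/\delta)\le H$. Lemma 4.1 gives the bounds on $\lambda_K$ and on the optimal cut, and shows that $f_2,\dots,f_R$ span $U$.

If $g_{R+1}\ge\tau$, apply Lemma 4.4 to a partition in which one twin forms a part by itself. That part has conductance at least $\frac12$.

Suppose instead that $g_{R+1}<\tau$. Let $\psi$ consist of the coordinates $2,\dots,R$ of $\phi$. Then $\psi=0$ at the hub, and $\psi=y_kz_a$ at level $k$ of arm $a$, for some vectors $z_a$. Put
$$A=\sum_{l=2}^Rg_l=N\sum_a\|z_a\|^2\ge1.$$
Take a $K$-partition that is optimal for $\psi$ and keeps twins together, with means $c_i$. Every vertex is assigned to a nearest mean. By Lemma 4.1(2), this partition has $\psi$-cost at least $A-72K/h\ge A/2$. Hence $J_{\rm OPT}\ge A/2$.

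Let $C_1$ contain the hub. For each arm $a$ that meets $C_2$, let $k=k(a)$ be its first level in $C_2$. Level $k-1$ lies in some other cluster $C_i$, and we move one twin of level $k$ there. Call the resulting partition $\mathcal C$.

The twin edges that are now cut weigh at least $\sum_aw_{k(a)}/8$. Summing geometric series gives $w(C_2)\le(2/\delta)\sum_aw_{k(a)}$. Therefore $\operatorname{Ncut}(\mathcal C)\ge\delta/16$.

It remains to bound the cost of the moves. Let $x,x'$ be the values of $\psi$ at levels $k,k-1$ of arm $a$, and put $\ell=\|x-x'\|\le\delta q^k\|z_a\|$. Since vertices were assigned to nearest means,
$$\|x-c_i\|\le\ell+\|x'-c_2\|\le2\ell+\|x-c_2\|,\qquad\|x-c_2\|\le\|x\|+\|c_1\|.$$
So this move costs at most
$$2w_k\ell\,(\ell+\|x\|+\|c_1\|)\le4\delta b\|z_a\|^2+2\delta b\|z_a\|\|c_1\|.$$
As $w(C_1)\ge1$, we have $\|c_1\|\le(b/\delta)\sum_a\|z_a\|$. All moves together thus cost at most
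$$(4\delta b+2b^2R)\sum_a\|z_a\|^2=5\delta bA/N\le40\delta^2A/h.$$
By (2.2), the cost in the omitted coordinates varies by at most $K\tau$ between partitions. Hence
$$J(\mathcal C)-J_{\rm OPT}\le(80\delta^2/h+2K\tau)J_{\rm OPT}\le\epsilon J_{\rm OPT}.\qquad\square$$

**Cores with sites.** From now on $\delta=1$, so $h=S$. Suppose that the smallest nonzero eigenvalue $\lambda_0$ of the core has multiplicity $d$ and is at most $1/40$. Let $\lambda_0'$ be the next distinct eigenvalue. The ratio $t/\mu\le\frac12$ does not depend on $\mu$, so we can choose $\mu$ with
$$\lambda_0<\mu-t<\min\{\lambda_0',2\lambda_0\}.$$
Then $\mu<4\lambda_0$. By Lemma 4.1, $f_2,\dots,f_{d+1}$ span the core's $\lambda_0$-eigenspace, and $f_{d+2},\dots,f_{d+R}$ span $U$. Let $J_0$ be the k-means objective on the core for the features $f_2,\dots,f_{d+1}$, with empty parts allowed.

We mark $K$ core vertices of degree at least $p$ as *sites*, and fix a partition $\mathcal C^\circ$ of the core with one site in each part.

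**Lemma 4.5** (Reduction to the core)**.** *Suppose $g_2=\dots=g_{d+1}=1$. Let $\mathcal C^*$ be any extension of $\mathcal C^\circ$ to the whole graph. Let $\mathcal C$ be a $K$-partition whose restriction to the core is $\mathcal D$, and in which $s$ parts contain no site. Then*
$$J(\mathcal C^*)-J(\mathcal C)\le J_0(\mathcal C^\circ)-J_0(\mathcal D)+\frac{72s}S+\frac{2\beta}p+Kg_{d+R+1}.$$

*Proof.* We bound the gain of $\mathcal C$ using (2.2). The core eigenfunctions contribute at most $d-J_0(\mathcal D)$, because arm vertices only enlarge the denominators. The space $U$ contributes at most $\sum_i\|\Pi\mathbf 1_{C_i}\|^2/w(C_i)$. In this sum, a part without a site gives at most $72/S$. The parts with sites give at most $\beta/p$ in total, since $U$ is supported on the arms. The other eigenfunctions contribute at most $Kg_{d+R+1}$.

Each part of $\mathcal C^\circ$ has gain at most 1 in the core. Adding arm weight $\beta_i$ to it loses at most $\beta_i/p$. So $\mathcal C^*$ has gain at least $d-J_0(\mathcal C^\circ)-\beta/p$. □

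We need one more elementary bound. A cluster containing $j$ points of weight at least $p$, at mutual distances at least $\varrho$, costs at least $(j-1)p\varrho^2/2$. So if the sites are $\varrho$-separated and $s$ parts contain no site, then
$$\text{the k-means cost is at least }sp\varrho^2/2.\tag{4.2}$$

*Proof of Theorem 4.2(b).* The constants $c,C$ depend only on $K$ and may change from line to line. We choose $p\le1$ and $\kappa\le c$ below, with $p=1$ if $K=2$. Put $m=\kappa p$ and $\eta=4K\kappa$.

*The core.* Place sites at positions $x=1,\dots,K$ on a line. Site 2 has degree $p$, and the other sites have degree 1. Add vertices $v,v'$ of degree $m$ at positions $\frac32-\eta$ and $\frac32+\eta$. The weighted mean position satisfies $\bar x\ge\frac32$. Join consecutive vertices $u<u'$ with weight
$$\frac{\lambda_0F(u')}{x(u')-x(u)},\qquad\text{where }F(u')=\sum_{u''\ge u'}w(u'')(x(u'')-\bar x)>0.$$
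We have $F\le C$ and $F(v')\ge\frac12$. Choose $\lambda_0$ so that $Q(v,v')=m/4$. Then $\lambda_0\le m\eta=4Kp\kappa^2$, and all other edges weigh at most $Cm\eta\le m/4$. Loops complete the degrees and carry at least half of each.

By construction, $x-\bar x$ is an eigenfunction with eigenvalue $\lambda_0$. It changes sign once, so $\lambda_0$ is the smallest nonzero eigenvalue and $d=1$. Its squared norm lies in $[c,C]$, and $J_0$ is the k-means cost of the positions divided by this number.

*The optimum in the core.* Let $\mathcal C^\circ$ put $v$ with site 1 and $v'$ with site 2. In terms of positions it costs at most $m/2$. A partition $\mathcal D$ with $s\ge1$ costs at least $sp/2$, by (4.2).

If $s=0$, each mean of $\mathcal D$ is within $2mK/p=\eta/2$ of its site. Then $v$ is within $\frac12-\frac\eta2$ of the first mean and at least $\frac12+\frac\eta2$ from all others. The same holds for $v'$ and the second mean. So each misplaced vertex can be returned with a saving of at least $m\eta$. Altogether, for a constant $c_1>0$ and all $\mathcal D\ne\mathcal C^\circ$,
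$$J_0(\mathcal D)\ge J_0(\mathcal C^\circ)+\zeta+c_1ps,\qquad\zeta=c_1m\eta.\tag{4.3}$$

*Parameters.* Let $S=\lfloor H/4\rfloor$. For $K\ge3$ let $p=72/(c_1S)$. As $H$ is large, in all cases $p\le1$ and $72/S\le c_1p$. Take
$$\kappa=c\min\{1,\sqrt{\lambda/p}\},\qquad\tau=\frac\zeta{4K},\qquad R=\Big\lceil\frac{2K}{\epsilon\tau}\Big\rceil,\qquad b=\frac{\zeta p}{4R},$$
with $c$ so small that $\lambda_0\le\lambda/40$. Then $\mu\le\lambda/10$, and Lemma 4.1(3) gives the bounds on $\lambda_K$ and on the optimal cut. Both $m$ and $b$ are at least $(\lambda\epsilon/H)^C$. Hence $H(G)\le S\log4+C\log\frac H{\lambda\epsilon}\le H$.

*Conclusion.* In any extension of $\mathcal C^\circ$, the part containing site 2 has weight at most $3p$, and the edge $vv'$ leaves it. So every extension has $\operatorname{Ncut}\ge\kappa/12$, which is the claimed bound.

If $g_{R+2}\ge\tau$, all partitions are $(1+\epsilon)$-approximate by Lemma 4.4. Otherwise $2\beta/p+Kg_{R+2}<\zeta$. Lemma 4.5 and (4.3) then show that every optimal partition extends $\mathcal C^\circ$. The rank-$K$ kernel has $g_{R+2}=0$. □

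**Remark 4.6** (No Cheeger inequality for $K\ge3$)**.** Take $\epsilon=\frac12$ and $H=C/\lambda$ in (b). Exact k-means on the first $K$ eigenvectors then has $\operatorname{Ncut}\ge c$, although $\lambda_K$ and the optimal cut are $O(\lambda)$.

### 4.3 Dependence on the number of clusters

For the rank-$K$ kernel, a core of higher dimension also recovers the factor $K^{3/2}$ of Theorem 2.3.

**Theorem 4.7.** *There are absolute constants $c,C>0$ with the following property. Let $K\ge6$ be even, $\lambda\in(0,\frac12]$, $\epsilon\in[0,\frac12]$ and $H\ge C\log\frac K{\lambda+\epsilon}$. Then there is a graph with $H(G)\le H$ and $\lambda_K\le\lambda$ on which, for every eigenbasis, the rank-$K$ kernel has a $(1+\epsilon)$-approximate partition with*
$$\operatorname{Ncut}(\mathcal C)\ge c\min\big\{1,K^{3/2}\sqrt{(\lambda+\epsilon)H}\big\}.$$
*If $\epsilon\le\lambda$, every optimal partition obeys this bound.*

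*Proof.* Let $r=K/2$. We use parameters $p\le1$, $\kappa\le c_0/r^2$, $m=\kappa p$ and $0<\eta\le4\kappa$, where $c_0$ is a small absolute constant. Let $u_1,\dots,u_r$ be the projections of the standard basis of $\mathbb R^r$ onto the hyperplane $\mathbf 1^\perp$.

*The core.* The vertices, for $i\ne j$ in $\{1,\dots,r\}$, are as follows.

| Vertex | Degree | Position $X$ |
|---|---|---|
| heavy site $Y_i$ | $W$ | $2u_i$ |
| light site $A_i$ | $p$ | $u_i$ |
| $z_{ij}$ | $m$ | $\rho(u_i+u_j)+\eta(u_i-u_j)$ |

Put $\lambda_0=rm\eta/4$ and $e=m\eta(\frac12-\lambda_0)/(1-\eta)$. The edges are
$$Q(Y_i,z_{ij})=e,\quad Q(z_{ij},z_{ji})=\frac m4,\quad Q(Y_i,A_i)=2\lambda_0p,\quad Q(A_i,A_j)=\frac{3\lambda_0p}r.$$
Finally, set
$$\rho=\frac e{e-\lambda_0m}=1+O(rm),\qquad W=p+\frac{e\,\big(2(r-1)-\rho(r-2)-\eta r\big)}{2\lambda_0}=p+1+O(c_0).$$
Loops complete the degrees and carry at least half of each.

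We check that $LX=\lambda_0X$, using $\sum_iu_i=0$. At $A_i$ the equation reads $-2\lambda_0p+3\lambda_0p=\lambda_0p$. At $z_{ij}$, its components along $u_i+u_j$ and $u_i-u_j$ are the definitions of $\rho$ and $e$. At $Y_i$ it is the definition of $W$.

A function vanishing at all $Y_i$ has Rayleigh quotient at least $\min\{2\lambda_0,e/m\}=2\lambda_0$. So at most $r$ eigenvalues lie below $2\lambda_0$. Hence $\lambda_0$ is the smallest nonzero eigenvalue, and $d=r-1$. By symmetry, $\sum_uw(u)X(u)X(u)^T$ is $\sigma^2$ times the identity on $\mathbf 1^\perp$, where $\sigma^2=4W+p+O(rm)\in[1,10]$. Thus $\sigma^2J_0$ is the k-means cost of the positions, which we denote by $\operatorname{cost}$.

*The optimum in the core.* Let $\mathcal C^\circ$ put each $z_{ij}$ with $A_i$. Then $\operatorname{cost}(\mathcal C^\circ)\le2r^2m\le2c_0p$. The sites are $\sqrt{2/3}$-separated, so by (4.2) a partition with $s\ge1$ has
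$$\operatorname{cost}(\mathcal D)\ge\operatorname{cost}(\mathcal C^\circ)+sp/4.\tag{4.4}$$

Now let $s=0$. Each mean is within $O(c_0)$ of its site. The point $u_i+u_j$ has squared distance less than 1 from $A_i$ and $A_j$, and at least 2 from every other site. So if some vertices $z_{ij}$ lie with neither $A_i$ nor $A_j$, moving all of them to their $A_i$ saves at least $m/2$.

Suppose then that every $z_{ij}$ lies with $A_i$ or $A_j$. Write $u_i+d_i$ for the mean of the part of $A_i$, and $p_i\ge p$ for its weight. Since $X(z_{ij})=u_i+u_j+O(r\kappa)$,
$$d_i=\frac m{p_i}\Big(\sum_{j\ne i}n_ju_j+O(c_0)\Big)\qquad\text{for some }n_j\in\{0,1,2\}.$$
The sum has norm at most $2\sqrt r$, and its inner product with any $u_j$ lies in $[-2,2]$. Hence $\|d_i\|^2\le9r\kappa^2\le\kappa$, and $|(X(z)-u_i)^Td_i|\le3\kappa$ for $z\in\{z_{ij},z_{ji}\}$. Expanding the squares gives
$$\|X(z_{ij})-u_j-d_j\|^2-\|X(z_{ij})-u_i-d_i\|^2\ge4\eta-13\kappa.$$
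Returning all misplaced vertices to $\mathcal C^\circ$, we conclude that every $\mathcal D\ne\mathcal C^\circ$ with $s=0$ satisfies
$$\operatorname{cost}(\mathcal D)-\operatorname{cost}(\mathcal C^\circ)\ge\begin{cases}3m\kappa&\text{if }\eta=4\kappa,\\-13r^2m\kappa&\text{for every }\eta.\end{cases}\tag{4.5}$$

*Parameters.* Take $S=\lfloor H/4\rfloor$, $R=K$, $p=5760/S$ and $b=pm\kappa/(10R)$. For a small absolute constant $c'$, take
$$\kappa=c'\min\Big\{r^{-2},\sqrt{\frac{\lambda+\epsilon}{rp}}\Big\}.$$
Then $72/S\le p/(8\sigma^2)$ and $2\beta/p\le m\kappa/5$. Also $H(G)\le S\log4+O(\log\frac{KH}{\lambda+\epsilon})\le H$. The rank-$K$ kernel has $g_{d+R+1}=0$.

In any extension of $\mathcal C^\circ$, each of the $r$ light sites lies in a part of weight at most $3p$, with boundary at least $(r-1)m/4$. So $\operatorname{Ncut}\ge r(r-1)\kappa/12$, which is the claimed bound.

*Conclusion.* If $\epsilon\le\lambda$, take $\eta=4\kappa$. Then $\lambda_0=rp\kappa^2\le\lambda/40$, so $\lambda_K\le\mu\le\lambda$. By Lemma 4.5, (4.4) and (4.5), every optimal partition extends $\mathcal C^\circ$.

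If $\epsilon>\lambda$, take $\eta$ so small that $\lambda_0\le\lambda/40$. The same three inequalities show that any extension of $\mathcal C^\circ$ costs at most $J_{\rm OPT}+14r^2p\kappa^2\le J_{\rm OPT}+\epsilon r/2$. The kernel contains $r$ orthonormal functions from $U$, so Lemma 4.1(2) gives $J_{\rm OPT}\ge r-72K/S\ge r/2$. The extension is therefore $(1+\epsilon)$-approximate. □

**Remark 4.8** (Scope)**.** Theorem 4.7 concerns the rank-$K$ kernel only, and we do not determine the dependence on $K$ in Corollary 4.3. All our examples are weighted graphs, and we make no lower-bound claim for unweighted ones.
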